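# ALMOST-SURE CONVERGENCE OF PARTITIONING AND TREE ESTIMATES WITH UNBOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An almost-sure bound is proved for sums of empirical ratios over disjoint sets. It requires only a first moment, and no lower bound on the probabilities of the sets. For deterministic partitions of $\mathbb R^d$ that satisfy the usual conditions for weak consistency, it leads to a necessary and sufficient condition for strong universal consistency of the partitioning regression estimate. With cubes of side $n^{-a}$, where $0<a<1/d$, the estimate is strongly universally consistent when $d=1$ but not when $d\ge2$. A finite moment of $|Y|^p\log(e+|Y|)$ restores almost-sure $L^p$ convergence, and no smaller power of the logarithm does.

The corresponding problem for regression trees is also solved. Suppose the stochastic $L^p$ error is to vanish, uniformly over trees with at least $k_n$ observations per leaf, for every distribution with a finite $p$th moment. In one dimension the exact requirement is $k_n\to\infty$. In higher dimensions $k_n$ must be at least of order $\log n$ for coordinate splits, and at least of order $(n\log n)^{1/2}$ for hyperplane splits. These orders suffice.

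*Keywords and phrases:* ratio limit theorem; strong universal consistency; partitioning estimate; regression tree; star number; disjoint occurrence; truncation.

## §1. Introduction

A regression estimate that averages the responses over the cells of a partition is a ratio of two empirical expectations. Its error is easy to control if every cell receives roughly its expected share of the sample. This paper determines what happens when some cells do not, and the responses are unbounded.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent observations from a distribution $P$ on $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$, and $m$ for the regression function. The corresponding empirical measures are $P_n$ and $\mu_n$. For a function $W$ of $(X,Y)$ and a Borel set $A\subset\mathbb R^d$ put
$$\overline W_n(A)=P_n(W1_A)/\mu_nA,$$
where $1_A$ stands for $1_A(X)$ and $0/0=0$. A partition $\pi$ defines an estimate and a smoothed regression function,
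$$\hat m_{n,\pi}(x)=\overline Y_n(A),\qquad m_\pi(x)=P(Y1_A)/\mu A\qquad\text{for }x\in A\in\pi .$$

Pollard (1986, 1995), extending an argument of Breiman et al. (1984, Chapter 12), proved uniform almost-sure limit theorems for ratios $P_nf/Pf$. For a Vapnik–Chervonenkis class of sets they apply to probabilities that are large compared with $n^{-1}\log n$. The longest gap in a uniform sample shows that this barrier is real, so later refinements (Giné and Koltchinskii 2006; Portier 2026) cannot remove it in general. But the large responses affect the integrated error only through sums
$$\sum_{A\in\pi}\mu A\cdot\overline W_n(A)=\sum_{A\in\pi,\ \mu_nA>0}\frac{\mu A}{\mu_nA}\,P_n(W1_A),\tag{1.1}$$
in which the sets are disjoint. Theorem 2.1 uses the disjointness to bound (1.1), however small the cells.

The main application is to a basic question about deterministic partitions $\pi_n$. The estimate is *strongly universally consistent* in $L^p$ if $\int|\hat m_{n,\pi_n}-m|^p\,d\mu\to0$ almost surely whenever $P|Y|^p<\infty$. Convergence in mean is classical (Stone 1977; Györfi 1991). The strong property is known for nearest neighbor estimates (Devroye et al. 1994) and for certain smooth kernels (Walk 2005). For partitioning estimates, almost-sure convergence is known:

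- for bounded $Y$ (Devroye and Györfi 1983);
- after the estimate is set to zero on cells with fewer than $\log n$ observations (Györfi 1991);
- for semi-recursive versions (Györfi, Kohler and Walk 1998);
- when the partition changes only at geometrically increasing sample sizes (Györfi et al. 2002, Chapter 23).

To my knowledge the question has remained open for the ordinary estimate. Theorem 2.3 answers it, and the answer is negative even for the usual grids in the plane.

The obstruction is a point $x$ lying in many cells that are used at comparable sample sizes and have little else in common. One of those cells is likely to miss all the observations except one at $x$. A large response there is then spread over far more than its share of probability. The following quantity measures the effect.

**(1.2) Definition.** For a finite class $\mathcal A$ of Borel sets and a Poisson process $N$ with finite intensity measure $\nu$, put
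$$M(\mathcal A,\nu)=\max\{\nu A: A\in\mathcal A,\ N(A)=0\},$$
with $\max\emptyset=0$. The *vacancy number* $v_n(\mathcal A)$ of an arbitrary class is the supremum of $\mathbb EM(\mathcal A_0,\nu)$ over finite $\mathcal A_0\subset\mathcal A$ and measures $\nu$ of total mass at most $n$. The *local vacancy numbers* of a sequence of classes $\mathcal C_1,\mathcal C_2,\dots$ are
$$\lambda_n(x)=v_n\{A\in\mathcal C_n\cup\dots\cup\mathcal C_{2n}:\ x\in A\}.$$

The second application returns to trees, whose splits may depend on the data in any way. Breiman et al. (1984) treated leaves that have a bounded number of faces and contain $k_n$ observations, with $k_n/\log n\to\infty$. Related sufficient conditions appear in Gordon and Olshen (1984), Lugosi and Nobel (1996) and Nobel (1996). Theorems 2.5 and 2.6 give necessary and sufficient conditions relating leaf size to moments. They show when the logarithm can be dropped, when it is needed, and when it is far from enough.

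Section 2 states the results. Section 3 explains how to estimate vacancy numbers, Section 4 gives examples, and Section 5 contains the proofs. The few measurability points are collected in Section 6.

## §2. Statement of the results

For a class $\mathcal C$ of Borel sets and $W\ge0$, write $R_n(W,\mathcal C)$ for the supremum of (1.1) over all finite families $\pi$ of disjoint members of $\mathcal C$.

**(2.1) Theorem.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be countable classes, and let $\{\Lambda_n\}$ be a non-decreasing sequence of positive numbers. Suppose $\lambda_n(x)\le\Lambda_n$ for all $n$ and all $x$ in a set of $\mu$ measure one. Then, for each non-negative $W$ with $PW<\infty$,*
$$\limsup_{n\to\infty}\ R_n(W,\mathcal C_n)/\Lambda_n\le 2048\,PW\qquad\text{almost surely.}$$

From now on $1\le p<\infty$, and $\psi:[0,\infty)\to[1,\infty)$ is a non-decreasing function for which $\psi(t)/\log(e+t)$ is non-increasing. Write $\mathcal M(p,\psi)$ for the set of distributions with
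$$P\,|Y|^p\psi(|Y|^p)<\infty .$$
On a first reading take $\psi\equiv1$. The other extreme is $\psi(t)=\log(e+t)$.

Let $\{\pi_n\}$ be deterministic, countable Borel partitions of $\mathbb R^d$. The usual conditions for weak consistency are that, for every ball $B$,
$$\sup\{\operatorname{diam}A: A\in\pi_n,\ A\cap B\ne\emptyset\}\to0,\qquad \#\{A\in\pi_n:A\cap B\neq\emptyset\}=o(n).\tag{2.2}$$

**(2.3) Theorem.** *Assume (2.2), and calculate $\lambda_n$ with $\mathcal C_n=\pi_n$. The following are equivalent.*

*(i) For every $P$ in $\mathcal M(p,\psi)$, $\ \int|\hat m_{n,\pi_n}-m|^p\,d\mu\to0$ almost surely.*

*(ii) There exist a constant $K$ and a finite set $F$ such that $\lambda_n(x)\le K\psi(n)$ for all $n$ and all $x\notin F$.*

*If (ii) fails, there is a $P$ in $\mathcal M(p,\psi)$ for which $Y=m(X)$ and*
$$\limsup_{n\to\infty}\int|\hat m_{n,\pi_n}-m|^p\,d\mu=\infty\qquad\text{almost surely.}$$

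For $\psi\equiv1$ the criterion is purely combinatorial. Say that sets $A_1,\dots,A_T$ form a *star* of size $T$ if each contains a point that belongs to none of the others.

**(2.4) Corollary.** *Assume (2.2).*

*(a) The estimate is strongly universally consistent in $L^p$ if and only if there is a $T$ with the following property. For all but finitely many $x$, and for every $n$, the cells of $\pi_n,\dots,\pi_{2n}$ that contain $x$ include no star of size $T$.*

*(b) Whatever the stars, the $L^p$ error tends to zero almost surely if $P|Y|^p\log(e+|Y|)<\infty$.*

A *tree* is a partition obtained from $\mathbb R^d$ by finitely many steps, each of which splits one existing cell by a half-space $\{x:u\cdot x\le t\}$. Its cells are called leaves. It is a *coordinate tree* if each $u$ is a coordinate vector. Given integers $1\le k_n\le n$, call a tree *admissible* if every leaf contains at least $k_n$ of $X_1,\dots,X_n$. Define
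$$\Delta_n=\sup_\pi\int|\hat m_{n,\pi}-m_\pi|^p\,d\mu,$$
the supremum running over admissible trees of the stated type.

**(2.5) Theorem.** *For coordinate trees, $\Delta_n\to0$ almost surely for every $P$ in $\mathcal M(p,\psi)$ if and only if*

- *$k_n\to\infty$, when $d=1$;*
- *$k_n\to\infty$ and $\log n=O(k_n\psi(n))$, when $d\ge2$.*

**(2.6) Theorem.** *Let $d\ge2$ and $p\le s<\infty$. For trees with arbitrary hyperplane splits, $\Delta_n\to0$ almost surely for every $P$ with $P|Y|^s<\infty$ if and only if*
$$n^{p/(s+p)}(\log n)^{s/(s+p)}=O(k_n).$$

When the condition in either theorem fails, so does convergence in probability. Moreover the offending trees can be chosen with bias $\int|m_\pi-m|^p\,d\mu$ tending to zero. In the positive direction, the usual shrinking condition takes care of the bias. Write $\pi(x)$ for the cell containing $x$.

**(2.7) Corollary.** *Suppose $P$ and $\{k_n\}$ satisfy the conditions of Theorem 2.5 or 2.6. Let $\pi_n$ be admissible trees of the corresponding type, chosen from the data in any way. If*
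$$\mu\{x:\operatorname{diam}(\pi_n(x)\cap B)>\varepsilon\}\to0\tag{2.8}$$
*almost surely for each ball $B$ and each $\varepsilon>0$, then $\int|\hat m_{n,\pi_n}-m|^p\,d\mu\to0$ almost surely.*

## §3. Vacancy Numbers

Write $\operatorname{st}(\mathcal A)$ for the supremum of the sizes of stars in $\mathcal A$. This is the star number of Hanneke and Yang (2015), centered at the empty set. The upper bound by $\operatorname{st}(\mathcal A)$ below is a Poisson form of a known bound for regions of disagreement (see Hanneke 2016).

**(3.1) Lemma.** *For every class $\mathcal A$ that contains a non-empty set,*
$$\tfrac14\log\min\{\operatorname{st}(\mathcal A),n\}\ \le\ v_n(\mathcal A)\ \le\ \min\{\operatorname{st}(\mathcal A),\ 1+\log\#\mathcal A\}.$$

*Proof.* For the upper bounds we may assume $\mathcal A$ finite. A set with $\nu A>t$ receives no points with probability less than $e^{-t}$. Integrating the tail bound $\min(1,e^{-t}\#\mathcal A)$ gives $1+\log\#\mathcal A$.

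Next let $U$ be the union of the members that receive no points. The Mecke formula for Poisson processes states that
$$\mathbb E\int h(y,N-\delta_y)\,N(dy)=\int\mathbb Eh(y,N)\,\nu(dy)\qquad\text{for }h\ge0 .$$
It identifies $\mathbb E\,\nu U$ with the expected number of points of $N$ that are the only point of $N$ in some member of $\mathcal A$. One such member for each such point makes a star. Hence $\mathbb EM\le\mathbb E\,\nu U\le\operatorname{st}(\mathcal A)$.

For the lower bound take a star of size $T=\lceil\min\{\operatorname{st}(\mathcal A),n\}^{1/2}\rceil$. In each of its sets choose a point lying in none of the others, and give that point intensity $\log T$. The total mass $T\log T$ is at most $n$. With probability $1-(1-1/T)^T\ge\frac12$, at least one of the sets receives no points. Thus $v_n\ge\frac12\log T$. ∎

**(3.2) Example.** A class linearly ordered by inclusion has star number at most 1.

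The intervals on the line that contain a fixed $x$ have star number at most 2. Indeed, of any three points two lie on the same side of $x$, and an interval containing $x$ and the farther one contains the nearer one.

Cubes in two or more dimensions behave differently. Let $0<g_1<\dots<g_T<\frac32g_1$. All the cubes $A_i=[g_i,2g_i)^d$ contain $x=(g_T,\dots,g_T)$. For small $\eta>0$ put
$$z_t=(g_t,\ 2g_t-\eta,\ g_T,\dots,g_T).$$
The first coordinate of $z_t$ lies in $[g_i,2g_i)$ exactly when $i\le t$. The second does so exactly when $i\ge t$. The cubes therefore form a star of size $T$. ∎

## §4. Applications and Examples

**(4.1) Example.** Let $\pi_n$ consist of the cubes $h_n(z+[0,1)^d)$, for $z\in\mathbb Z^d$. Condition (2.2) holds if $h_n\to0$ and $nh_n^d\to\infty$. When $d=1$, Corollary 2.4 and Example 3.2 give strong universal consistency with no further assumption.

Let $d\ge2$. Suppose also that $h_n$ is non-increasing and $h_{2n}/h_n$ is bounded away from zero. Write $H_n$ for the number of distinct values among $h_n,\dots,h_{2n}$. Then assertion (i) of Theorem 2.3 holds if and only if
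$$\log H_n=O(\psi(n)).\tag{4.2}$$

Sufficiency follows from $\lambda_n(x)\le1+\log H_n$. For necessity, cover $[h_{2n},h_n]$ by a bounded number of intervals of the form $[g,\frac32g)$. One of them contains a fixed fraction of the $H_n$ values. Example 3.2 and Lemma 3.1 then give points $x_n$ with $\lambda_n(x_n)\ge\frac14\log H_n-O(1)$. These points are non-zero and converge to zero, so they eventually leave every finite set $F$.

For $\psi\equiv1$, criterion (4.2) says that $H_n$ is bounded. Thus, for these grids, it is necessary to change the partition only a bounded number of times while the sample size doubles.

For $h_n=n^{-a}$, with $0<a<1/d$, we have $H_n=n+1$. The estimate is not strongly universally consistent in any $L^p$. Almost-sure convergence holds for all distributions with $P|Y|^p\log^\alpha(e+|Y|)<\infty$ if $\alpha=1$, but not if $0\le\alpha<1$. The counterexamples are free of noise, and $X$ can be given a density (see the remark after the proof of Theorem 2.3). ∎

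**(4.3) Example.** Suppose each $\pi_{n+1}$ refines $\pi_n$. The cells containing a given point are then ordered by inclusion. Under (2.2) the estimate is strongly universally consistent in every dimension, whatever the shapes of the cells and however often they are refined. ∎

**(4.4) Example.** Consider trees in dimension $d\ge2$, with squared error. The exact requirements on the leaf size are as follows, where $c$ denotes some positive constant.

| Moment assumed finite | Coordinate splits | Hyperplane splits |
|---|---|---|
| $PY^2$ | $k_n\ge c\log n$ | $k_n\ge c\,(n\log n)^{1/2}$ |
| $PY^4$ | $k_n\to\infty$ | $k_n\ge c\,n^{1/3}(\log n)^{2/3}$ |

For coordinate splits, $PY^2\log(e+|Y|)<\infty$ already allows $k_n$ to grow arbitrarily slowly. The hyperplane column shows the cost of allowing leaves with many faces.

By convexity, $\Delta_n$ also bounds the stochastic error of any average of admissible tree estimates. The necessity assertions concern the worst splitting rule; a particular algorithm may need less. ∎

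## §5. Proofs

The proof of Theorem 2.1 has three steps. The first passes from empty sets to sets with too few points. The second shows that disjointness is as good as independence. The third uses half of the sample to decide which sets have too few points, so that the decision is independent of the responses in the other half.

Given $\Lambda>0$ and a Poisson process $N$ with intensity $\nu$, call $A$ *sparse* if $\nu A>128\Lambda N(A)$. For a finite class $\mathcal A$, let $D(\mathcal A)$ be the largest value of $\nu A$ over its sparse members, or zero if there are none.

**(5.1) Lemma.** *If $\nu$ has mass at most $n$ and $v_n(\mathcal A)\le\Lambda$, then $D=D(\mathcal A)$ satisfies*
$$\mathbb ED^2\le(128\Lambda)^2,\qquad\mathbb E\exp(D/64\Lambda)\le e^2 .$$

*Proof.* Fix an integer $r\ge1$. Represent $N$ as a sum of $2r$ independent Poisson processes, each with intensity $\nu/2r$.

Suppose a sparse $A$ has $64\Lambda r<\nu A\le64\Lambda(r+1)$. Then $N(A)<(r+1)/2\le r$. At least $r$ of the summands therefore put no points in $A$, although $A$ has intensity greater than $32\Lambda$ for each of them. By Markov's inequality, a given summand misses some member of such intensity with probability at most $1/32$. Thus
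$$\mathbb P\{64\Lambda r<D\le64\Lambda(r+1)\}\le\binom{2r}{r}32^{-r}\le8^{-r}.$$
The assertions follow from $\sum_{r\ge0}(r+1)^28^{-r}<4$ and $\sum_{r\ge0}e^{r+1}8^{-r}<e^2$. ∎

The next lemma is a form of the inequality of van den Berg and Kesten (1985). It is proved by the familiar method of duplicating one coordinate at a time.

**(5.2) Lemma.** *Let $\mathcal A_1,\dots,\mathcal A_q$ be finite classes and $w_1,\dots,w_q$ non-negative constants. Let $G$ be the maximum of $\sum_iw_i\,\nu A_i$ over all choices of pairwise disjoint sets, each $A_i$ being either $\emptyset$ or a sparse member of $\mathcal A_i$. Then*
$$\mathbb P\{G>t\}\le\mathbb P\Big\{\sum_iw_iD_i>t\Big\}\qquad\text{for all }t,$$
*where the $D_i$ are independent and $D_i$ is distributed as $D(\mathcal A_i)$.*

*Proof.* Let $B_1,\dots,B_L$ be the atoms of the field generated by all the sets. For a $q\times L$ array $u$ of non-negative integers define
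$$\Phi(u)=\max\sum_iw_i\,\nu A_i\cdot1\Big\{\nu A_i>128\Lambda\sum_{l:B_l\subset A_i}u_{il}\Big\},$$
the maximum running over pairwise disjoint $A_i\in\mathcal A_i\cup\{\emptyset\}$. Then $G=\Phi(u)$ for $u_{il}=N(B_l)$. The columns of this array are independent, and each is constant.

Replace the columns, one at a time, by columns of independent Poisson variables with the same means. To see the effect of replacing column $l$, hold the other columns fixed. Because $B_l$ lies in at most one of the chosen sets,
$$\Phi=\max_i\phi_i(u_{il}),$$
where $\phi_i$ is the maximum over choices in which no set other than $A_i$ contains $B_l$. Each $\phi_i$ is non-increasing.

Before the replacement, the events $\{\phi_i(u_{il})\le t\}$ are nested, so $\mathbb P\{\Phi\le t\}$ is the minimum of their probabilities. Afterwards it is the product of the same probabilities. Each replacement therefore increases $\Phi$ stochastically.

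At the end the rows are the counts of independent Poisson processes. Dropping the disjointness requirement now bounds $\Phi$ by $\sum_iw_iD_i$. ∎

**(5.3) Lemma.** *Let $\mathcal C$ be countable, with $v_n\{A\in\mathcal C:x\in A\}\le\Lambda$ for all $x$ in a set of $\mu$ measure one. If $0\le W\le b$ and $\varepsilon>0$, then*
$$\mathbb P\Big\{\max_{n\le\ell\le2n}R_\ell(W,\mathcal C)>\Lambda(2048P_{2n}W+\varepsilon)\Big\}\le2e^{-n/11}+2\min\Big\{\frac{2^{20}PW^2}{n\varepsilon^2},\ e^{-n\varepsilon/512b}\Big\}.$$

*Proof.* By monotone convergence we may assume $\mathcal C$ finite. Write $W_i=W(X_i,Y_i)$. Split the numerator of each $\overline W_\ell(A)$ according to the parity of $i$, and consider first the odd indices. Let $S$ be the sum of $W_i$ over the $n$ odd indices $i\le2n$.

Take a Poisson variable $\tau$ with mean $n/4$, independent of the data. The points $X_2,X_4,\dots,X_{2\tau}$ form a Poisson process $N$ with intensity $\nu=n\mu/4$, independent of the odd observations. Also
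$$\mathbb P\{\tau>n/2\}\le2^{-n/2}\,\mathbb E2^\tau\le e^{-n/11}.$$
Suppose $\tau\le n/2$, so that $N(A)\le\ell\mu_\ell A$ for all $A$ and all $\ell\ge n$. Fix $\ell\in[n,2n]$ and a disjoint family from $\mathcal C$.

A set that is not sparse has $\mu A\le(4/n)\,128\Lambda\,\ell\mu_\ell A$. Together such sets contribute at most $(4/n)\,128\Lambda S$ to the odd part.

A sparse set $A$ contributes nothing unless it contains an $X_i$ with odd $i\le\ell$. If it does, assign it to such an index for which $W_i$ is largest. Its contribution is at most $(4/n)W_i\,\nu A$. Different sets are assigned to different indices. The sparse sets therefore contribute at most $4G/n$, where $G$ is the variable of Lemma 5.2 for
$$w_i=W_i,\qquad\mathcal A_i=\{A\in\mathcal C:X_i\in A\},\qquad i\text{ odd},\ i\le2n.$$
Neither bound depends on $\ell$ or on the family.

Condition on the odd observations. Lemma 5.1 gives $\mathbb ED_i\le128\Lambda$ and $\operatorname{var}D_i\le(128\Lambda)^2$. With Jensen's inequality it also gives $\mathbb E\exp(w_iD_i/64\Lambda b)\le e^{2w_i/b}$. From Lemma 5.2 and the inequalities of Chebyshev and Markov, the conditional probability that $G>\Lambda(128S+t)$ is at most
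$$\min\Big\{2^{14}t^{-2}\sum_iw_i^2,\ e^{-t/64b}\Big\}.$$
Put $t=n\varepsilon/8$ and take expectations. Outside the exceptional events, the odd part is at most $\Lambda(1024S/n+\varepsilon/2)$. Interchange the parities and add. ∎

**Proof of Theorem 2.1.** For $n=2^j$ apply the second-moment bound of Lemma 5.3 to the class $\mathcal C_n\cup\dots\cup\mathcal C_{2n}$ and the function $W1\{W\le2n\}$. The exceptional probabilities are summable, because
$$\sum_j2^{-j}PW^21\{W\le2^{j+1}\}\le4PW .$$
Integrability also implies that $\max_{i\le2n}W_i\le2n$ eventually, almost surely. Hence, for all large $j$ and all $\ell\in[n,2n]$,
$$R_\ell(W,\mathcal C_\ell)\le\Lambda_n(2048P_{2n}W+\varepsilon)\le\Lambda_\ell(2048P_{2n}W+\varepsilon).$$
Apply the strong law of large numbers, then let $\varepsilon$ decrease to zero. ∎

The applications use two standard reductions. For the first compare Györfi (1991) and Devroye et al. (1994); for the second, Nobel (1996).

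**(5.4) Lemma.** *Let $P|Y|^p<\infty$ and let $\Pi_n$ be families of partitions, possibly random. Suppose that*

*(a) $\sup_{\pi\in\Pi_n}\sum_{A\in\pi}|(P_n-P)(V1_A)|\to0$ almost surely, for each bounded function $V$ of $(X,Y)$;*

*(b) for $Z=|Y|^p1\{|Y|>b\}$,*
$$\limsup_n\sup_{\pi\in\Pi_n}\sum_{A\in\pi}\mu A\cdot\overline Z_n(A)\le\eta(b)\quad\text{almost surely},$$
*where $\eta(b)\to0$ as $b\to\infty$.*

*Then $\sup_{\pi\in\Pi_n}\int|\hat m_{n,\pi}-m_\pi|^p\,d\mu\to0$ almost surely.*

*Proof.* For $V=Y1\{|Y|\le b\}$ and every $A$,
$$|\mu A\cdot\overline V_n(A)-P(V1_A)|\le b\,|\mu_nA-\mu A|+|(P_n-P)(V1_A)|.$$
By (a), the error due to $V$ tends to zero in $L^1(\mu)$, uniformly over $\Pi_n$. It is bounded by $2b$, so the same holds in $L^p(\mu)$. By Jensen's inequality, the error due to $Y-V$ has $L^p(\mu)$ norm at most
$$\Big(\sum_{A\in\pi}\mu A\cdot\overline Z_n(A)\Big)^{1/p}+(PZ)^{1/p}.$$
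Let $n\to\infty$, and then let $b\to\infty$ through the integers. ∎

**(5.5) Lemma.** *If $P|Y|^p<\infty$ and the partitions $\pi_n$ satisfy (2.8) for all $B$ and $\varepsilon$, then $m_{\pi_n}\to m$ in $L^p(\mu)$.*

*Proof.* Averaging over cells is a contraction on $L^p(\mu)$, so we may replace $m$ by a continuous $g$ with compact support. Draw $X$ from $\mu$, and then $X'$ from $\mu$ conditioned on $\pi_n(X)$. Then $X'$ also has distribution $\mu$, and
$$\mathbb P\{|X-X'|>\varepsilon\}\le2\mu B^c+\mu\{x:\operatorname{diam}(\pi_n(x)\cap B)>\varepsilon\}.$$
Thus $X-X'\to0$ in probability, and $\int|g_{\pi_n}-g|^p\,d\mu\le\mathbb E|g(X)-g(X')|^p\to0$. ∎

The assumptions on $\psi$ imply
$$\psi(t)\le\psi(0)\log(e+t),\qquad\psi(n)\le2\psi(\sqrt n),\qquad\psi((1+t)^4)\le4\psi(t).\tag{5.6}$$

**Proof of Theorem 2.3: (ii) implies (i).** Condition (2.2) implies (2.8), so it suffices to check the hypotheses of Lemma 5.4.

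For (a), let $|V|\le1$ and call the sum $S_n$. If $K_n$ cells meet the ball $B$, the Cauchy–Schwarz inequality gives $\mathbb ES_n\le(K_n/n)^{1/2}+2\mu B^c$. Hence $\mathbb ES_n\to0$. Changing one observation changes $S_n$ by at most $2/n$. The bounded differences inequality (McDiarmid 1989) gives $\mathbb P\{S_n>\mathbb ES_n+\varepsilon\}\le e^{-n\varepsilon^2/2}$, and (a) follows.

For (b), first set aside the cells that contain a point of $F$ with positive $\mu$ mass. If $\alpha$ is the smallest such mass, these cells eventually have $\mu_nA\ge\alpha/2$. They contribute at most $(2/\alpha)P_nZ$. For the classes of remaining cells, $\lambda_n(x)\le K\psi(n)$ on a set of $\mu$ measure one.

Put $W=Z\psi(Z)$. By (5.6),
$$Z\le Z1\{Z\le\sqrt n\}+2W/\psi(n).$$
By Theorem 2.1, the second term contributes at most $4096K\,PW$ in the limit.

For the first term apply the exponential bound of Lemma 5.3, separately for each $n$, with $\mathcal C=\pi_n$. Only one cell contains a given point, so we may take $\Lambda=1$. The exceptional probability is at most $2e^{-n/11}+2e^{-\varepsilon\sqrt n/512}$, which is summable over all $n$. This term contributes at most $2048PZ$ in the limit.

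Both $PZ$ and $PW$ tend to zero as $b\to\infty$, which proves (b). ∎

**Proof of Theorem 2.3: the counterexample.** Suppose (ii) fails. Then there are distinct points $x_j$ and integers $n_j$ such that
$$L_j=\lambda_{n_j}(x_j)\quad\text{satisfies}\quad L_j/\psi(n_j)\to\infty .$$
Since $L_j\le n_j$, we have $n_j\to\infty$. Passing to a subsequence, assume that $x_j\to x_*\in\mathbb R^d\cup\{\infty\}$ and that no $x_j$ equals $x_*$.

Let $\mathcal A_j$ be the finite class of cells $\pi_\ell(x_j)$, for $n_j\le\ell\le2n_j$. By (2.2):

> (5.7) Each fixed point other than $x_*$ lies outside all members of $\mathcal A_j$ once $j$ is large.

*Choice of intensities.* Take $\nu_j$ of mass at most $n_j$ with $\mathbb EM(\mathcal A_j,\nu_j)\ge L_j/2$. Only the masses of the atoms of the field generated by $\mathcal A_j$ matter. We may therefore assume that $\nu_j$ has finite support, contained in the union of $\mathcal A_j$.

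A set of positive intensity that receives no points is sparse, so Lemma 5.1 gives $\mathbb EM^2\le(128L_j)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\{M\ge L_j/4\}\ge(\mathbb EM)^2/4\mathbb EM^2\ge2^{-18}.$$
Now delete from $\nu_j$ any mass at $x_j$ or $x_*$. If either point has intensity greater than $L_j/16$, the process misses it with probability at most $e^{-L_j/16}$. For the reduced measure and all large $j$, therefore,
$$\mathbb P\{M(\mathcal A_j,\nu_j)\ge L_j/8\}\ge2^{-19}.\tag{5.8}$$

*Construction of $P$.* Fix a point $z_0\ne x_*$. Choose a further subsequence recursively, and relabel it. With $\delta_1=1/4$ and $\delta_{j+1}=n_j^{-2}$, require that

- (5.8) holds, and $L_j/\psi(n_j)\ge j/\delta_j^2$;
- the members of $\mathcal A_j$ avoid $z_0$, the points $x_i$ for $i<j$, and the supports of $\nu_i$ for $i<j$.

The second requirement can be met because of (5.7). The first forces $n_j\ge\delta_j^{-2}$, and hence $\delta_{j+1}\le\delta_j^4$.

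Stage $j$ of the distribution has two parts. With probability $1/n_j$, put $X=x_j$ and $Y=y_j$, where
$$y_j^p=\frac{j\,n_j}{\delta_jL_j}\le\frac{\delta_jn_j}{\psi(n_j)}\le n_j .$$
In the second part $X$ is distributed according to the measure $\delta_j\nu_j/4n_j$, and $Y=0$. The stage has mass at most $\delta_j$, and it adds at most $\delta_j$ to $P|Y|^p\psi(|Y|^p)$. Put the remaining mass at $(z_0,0)$. Then $P\in\mathcal M(p,\psi)$. All the parts have disjoint supports, so $Y=m(X)$.

*Failure of convergence.* Let $E_j$ be the event that

- at least one of the first $n_j$ observations falls at $x_j$;
- none of the first $2n_j$ comes from a later stage;
- some $A\in\mathcal A_j$ with $\nu_jA\ge L_j/8$ contains none of the first $2n_j$ observations that come from the second part of stage $j$.

The second requirement fails with probability at most $4/n_j$. For the other two, take independent Poisson variables $\sigma$ and $\sigma'$ with means $n_j/2$ and $7n_j/2$. With probability tending to one, $\sigma\le n_j$ and $\sigma+\sigma'\ge2n_j$.

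Among the first $\sigma+\sigma'$ observations, those from the second part of stage $j$ form a Poisson process with intensity $\delta_j\nu_j$. It can be realized as a thinning of the process in (5.8). It is independent of the number of visits to $x_j$ among the first $\sigma$ observations, which is Poisson with mean $1/2$. Hence
$$\liminf_j\mathbb PE_j\ge2^{-19}(1-e^{-1/2})>0 .$$

On $E_j$, the set $A$ is a cell of $\pi_\ell$ for some $\ell\in[n_j,2n_j]$. All of the first $\ell$ observations that fall in $A$ fall at $x_j$, so the estimate equals $y_j$ on $A$. Since $m=0$ on the support of $\nu_j$,
$$\int|\hat m_{\ell,\pi_\ell}-m|^p\,d\mu\ \ge\ y_j^p\,\frac{\delta_j\,\nu_jA}{4n_j}\ \ge\ \frac j{32}.$$
With positive probability infinitely many $E_j$ occur, and then the errors have infinite limit superior. That property is invariant under finite permutations of the sample. By the Hewitt–Savage law it has probability one. ∎

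*Remark.* For the half-open grids of Example 4.1, each atom $z$ of stage $j$ may be spread uniformly over a small cube $z+[0,\eta)^d$. Choose these cubes to be disjoint, to be bounded away from $x_*$, and to lie in the same cells of $\pi_{n_j},\dots,\pi_{2n_j}$ as their corners. Spread $z_0$ over a cube bounded away from $x_*$ as well. Assertion (5.7) holds uniformly on compact sets that omit $x_*$, so the proof is unchanged, and $X$ now has a density.

**Proof of Corollary 2.4.** At most $n+1$ cells of $\pi_n,\dots,\pi_{2n}$ contain a given point. Lemma 3.1 shows that their vacancy numbers are bounded exactly when their star numbers are bounded. It also shows that $\lambda_n(x)\le1+\log(n+1)$ always. Apply Theorem 2.3 with $\psi\equiv1$ and with $\psi(t)=\log(e+t)$. ∎

For trees we need two inequalities of Vapnik–Chervonenkis type. The first is a one-sided form of the ratio inequalities of Breiman et al. and Pollard. Its short proof uses symmetrization with an offset, as in Liang, Rakhlin and Sridharan (2015).

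**(5.9) Lemma.** *Suppose the countable class $\mathcal U$ picks out at most $J$ subsets from any $2n$ points. Then*
$$\mathbb P\Big\{\sup_{U\in\mathcal U}\,n(\mu U-3\mu_nU)>2\log J+2t\Big\}\le e^{-t}.$$
*If $|V|\le1$ and $n\varepsilon^2\ge8$, then*
$$\mathbb P\Big\{\sup_{U\in\mathcal U}|(P_n-P)(V1_U)|>\varepsilon\Big\}\le8Je^{-n\varepsilon^2/32}.$$

*Proof.* The second bound is the classical combination of symmetrization and Hoeffding's inequality (Pollard 1984, Section II.3).

For the first, take an independent sample $\{X_i'\}$, and put $a_i=1_U(X_i)$ and $a_i'=1_U(X_i')$. Apply Jensen's inequality, then interchange $X_i$ and $X_i'$ according to independent random signs $\sigma_i$. This gives
$$\mathbb E\exp\Big(\tfrac n2\sup_U(\mu U-3\mu_nU)\Big)\le\mathbb E\sup_U\prod_i\exp\big(\sigma_i(a_i'-a_i)-\tfrac12(a_i'+a_i)\big).$$
Given both samples, there are at most $J$ distinct products. Each has mean at most one, because $\cosh(a'-a)\le e^{(a'+a)/2}$. Markov's inequality finishes the proof. ∎

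In the sufficiency proofs all splits have rational coefficients, as Section 6 permits. The letter $C$ denotes constants that depend on neither $n$ nor the truncation level $b$. For a tree $\pi$, write $\overline Z$ for the function equal to $\overline Z_n(A)$ on each leaf $A$. The sum in Lemma 5.4(b) then equals $\int\overline Z\,d\mu$. The sum in Lemma 5.4(a) is at most twice the supremum of $|(P_n-P)(V1_U)|$ over unions $U$ of leaves.

**Proof of Theorem 2.5: sufficiency.** Let $\mathcal U_L$ be the class of unions of leaves of coordinate trees with at most $L$ leaves, admissible or not. By making extra splits we may assume there are exactly $L$.

The allocation of $2n$ given points to the leaves is determined by the shape of the tree, the coordinate used at each split, and the number of points in each leaf. Indeed, the possible splits along one coordinate are nested, so the number of points sent each way determines which points they are. Hence the number $J$ of subsets picked out by $\mathcal U_L$ satisfies
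$$J\le2^L4^Ld^L\binom{2n+L}{L},\qquad\log J\le CL\log(e+n/L).\tag{5.10}$$
The function $L\log(e+n/L)$ is increasing in $L$. An admissible tree has at most $n/k_n$ leaves, so $k_n\to\infty$ makes $\log J=o(n)$. Lemma 5.9 now gives hypothesis (a) of Lemma 5.4.

When $d=1$ the leaves are intervals. Example 3.2, Lemma 3.1 and Theorem 2.1 give hypothesis (b), with $\eta(b)=4096PZ$.

Let $d\ge2$. A union $U$ of $r$ leaves of any coordinate tree belongs to $\mathcal U_{(2d+1)r}$. To see this, keep only the $r-1$ splits that have chosen leaves on both sides. Then cut out each chosen leaf, which is a box, by at most $2d$ more splits.

Apply Lemma 5.9 with $t=3\log n$ for each $r\le n$. Almost surely, for all large $n$ and all such unions,
$$\mu U\le3\mu_nU+C\,\frac rn\log(e+n/r).$$
For an admissible tree put $u=\mu_nU$, so that $u\ge1/n$ and $r\le nu/k_n$. It follows that
$$\mu U\le Cu\Big(1+\frac{\log(e+1/u)}{k_n}\Big)\le Cu\Big(1+\psi(1/u)\,\frac{\log(e+n)}{k_n\psi(n)}\Big)\le Cu\,\psi(1/u).$$

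Use this bound for the sets $\{\overline Z>t\}$, writing $u(t)$ for their $\mu_n$ measures. By (5.6), if $u\ge(1+t)^{-4}$ then $u\psi(1/u)\le4u\psi(t)$. If $0<u<(1+t)^{-4}$ then $u\psi(1/u)\le Cu^{3/4}\le Cu^{1/2}/(1+t)$. If $u=0$ the set is empty.

The function $\Psi(z)=\int_0^z\psi$ is convex, so Jensen's inequality within each leaf gives
$$\int_0^\infty u(t)\psi(t)\,dt=\int\Psi(\overline Z)\,d\mu_n\le P_n\Psi(Z)\le P_nZ\psi(Z).$$
Call the last quantity $a_n$. Integrate over $t$, using the Cauchy–Schwarz inequality and $\psi\ge1$, to get
$$\int\overline Z\,d\mu\le C(a_n+\sqrt{a_n})$$
for every admissible tree. Since $a_n\to PZ\psi(Z)$ almost surely, hypothesis (b) follows. ∎

**Proof of Theorem 2.6: sufficiency.** The condition is equivalent to boundedness of
$$\rho_n=\frac{\log n}{k_n}\Big(\frac n{k_n}\Big)^{p/s}.$$
Half-spaces pick out at most $(2n+1)^{d+1}$ subsets from $2n$ points. For unions of leaves of trees with at most $n/k_n$ leaves, therefore, $\log J\le C(n/k_n)\log n=o(n)$. Lemma 5.9 gives hypothesis (a). It also shows that eventually, almost surely, all these unions satisfy
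$$\mu U\le3\mu_nU+Ck_n^{-1}\log n .$$
By Jensen's inequality, $\max\overline Z\le\big((n/k_n)P_nZ^{s/p}\big)^{p/s}$ for an admissible tree. Integrating $\mu\{\overline Z>t\}$ up to that maximum gives
$$\int\overline Z\,d\mu\le3P_nZ+C\rho_n\,(P_nZ^{s/p})^{p/s}.$$
Hypothesis (b) follows from the strong law of large numbers. ∎

**Proof of Theorems 2.5 and 2.6: necessity.** Suppose first that $k_n\le k$ along a subsequence, for a constant $k$. Let $X$ be uniform on the unit cube, and let $Y$ be an independent random sign. Split the sample along the first coordinate into consecutive groups of $2k+1$, adding any remainder to the last group. Then $m_\pi=m=0$, while $|\hat m_{n,\pi}|\ge1/(2k+1)$ outside the last leaf. The $\mu$ measure of that leaf tends to zero. So $k_n\to\infty$ is necessary, and we assume it from now on.

*A common construction.* Suppose that $\log n/k_n\psi(n)\to\infty$ along a subsequence in the coordinate case, or that $\rho_n\to\infty$ along a subsequence in the hyperplane case. In the second case replace $k_n$ by $\max(k_n,\lceil n^\theta\rceil)$, where $\theta=p/(2s+2p)$. This can only decrease $\Delta_n$, and it preserves the divergence. In both cases $k_n/n\to0$ along the subsequence.

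Work in the plane of the first two coordinates, and put $\delta_j=2^{-j-2}$. Stage $j$ of the distribution lies in the square $[2j,2j+1]\times[0,1]$. It uses a sample size $n=n_j$ from the subsequence, with $k=k_n$, and it consists of

- a curve carrying uniform mass $\delta_j$, on which $Y=0$;
- a point $x_j$ off the curve, with mass $2k/n\le\delta_j$, at which $Y=y_j$.

The remaining mass, at least $1/2$, is put at the origin with $Y=0$. Below, limits are taken as $n\to\infty$ along the subsequence, with the earlier stages fixed. The choice of $n_j$ is made at the end.

Begin the tree with the split $\{x^{(1)}\le2j-\frac12\}$. On the left use a fixed coordinate tree that isolates $x_1,\dots,x_{j-1}$ from the rest of the support, omitting any split that has a $\mu$-null side. With probability tending to one, each of its leaves contains at least $k$ observations. The regression function is almost everywhere constant on each of these leaves. Whatever is done on the right, the bias is therefore at most $2^pP|Y|^p1\{X^{(1)}>2j-\frac12\}$, which will tend to zero as $j\to\infty$.

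On the right we shall complete an admissible tree, with probability tending to one, so that one leaf $A$ has the following properties.

- It contains $x_j$, and all its observations are at $x_j$.
- It contains a non-random mass $\beta$ of the curve, where $n\beta/k\to\infty$.
- It contains no mass from any other stage.

Put $y_j^p=j/\beta$. On $A$ the estimate equals $y_j$, whereas $m_\pi\le y_j/2$ for large $n$. Hence $\Delta_n\ge2^{-p}j$.

Two facts will be used in both cases. With probability tending to one, there are at least $k$ observations at $x_j$. Also with probability tending to one, the sample is contained in a Poisson sample of mean size $2n$, which misses disjoint sets independently.

*Coordinate splits.* Take $x_j=(2j,0)$ and the segment $\{(2j+t,1-t):0\le t\le1\}$. Put $\beta=(\log n)/4n$.

The middle third of the segment contains on the order of $n/\log n$ non-overlapping pieces of mass $\beta$. The Poisson sample misses each with probability $n^{-1/2}$. So, with probability tending to one, some piece $t_1\le t\le t_2$ contains no observations, while each outer third contains at least $k$. The splits $\{x^{(1)}\le2j+t_2\}$ and then $\{x^{(2)}\le1-t_1\}$ produce the required leaf.

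For large $n$ we have $y_j^p=4jn/\log n\le n$. The stage then adds at most $8jk\psi(n)/\log n$ to $P|Y|^p\psi(|Y|^p)$, and this tends to zero.

*Hyperplane splits.* Take the circle inscribed in the square, with $x_j$ at its center. Divide it into $2r$ equal arcs, numbered consecutively, where $r=\lfloor\delta_jn/4k\rfloor\to\infty$. Each arc has mass at least $2k/n$.

Every odd arc contains at least $k$ observations, except on an event of probability at most $re^{-k/4}$. Every even arc contains $\lfloor8k/\log k\rfloor$ non-overlapping closed subarcs of mass $(\log k)/4n$. The Poisson sample misses each with probability $k^{-1/2}$. The probability that some even arc has all these subarcs occupied is at most $r\exp(-k^{-1/2}\lfloor8k/\log k\rfloor)$. Both bounds tend to zero, because $k\ge n^\theta$.

Select one unoccupied subarc in each even arc. Cut in turn along the $r$ chords that join the end of one selected subarc to the start of the next, each time continuing with the closed side that contains the center. Each cut removes a leaf containing the interior of an odd arc, and hence at least $k$ observations.

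The final leaf contains the center and meets the circle exactly in the selected subarcs. The angles between the normals of successive chords tend to zero. For large $n$ the leaf therefore lies within distance one of the center, and meets no other stage. Its mass on the curve is
$$\beta=\frac{r\log k}{4n}\ge\frac{\delta_j\theta\log n}{32k}.$$
Since $n(\log n)/k^2\ge\rho_n$, we have $n\beta/k\to\infty$. The stage adds to $P|Y|^s$ the amount
$$\frac{2k}n\Big(\frac j\beta\Big)^{s/p}\le2\Big(\frac{32j}{\delta_j\theta\rho_n}\Big)^{s/p}\to0 .$$

*Conclusion.* In either case choose $n_j>n_{j-1}$ so large that stage $j$ adds at most $2^{-j}$ to the moment, and the construction succeeds with probability at least $1-1/j$. The probability bounds are unaffected by the choice of later stages. The resulting $P$ satisfies the moment condition, and $\Delta_{n_j}\to\infty$ in probability. ∎

**Proof of Corollary 2.7.** The stochastic error is at most $\Delta_n$. Outside a single null set, (2.8) holds for all $B$ and $\varepsilon$, because a countable collection of them suffices. Apply Lemma 5.5 to each remaining sample path. ∎

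## §6. Measurability

The suprema in Theorem 2.1 are over countable families. The functions $\lambda_n$ need not be measurable, since they enter only through bounds that hold on a measurable set of full measure.

For trees, the supremum that defines $\Delta_n$ is unchanged if all splits are required to have rational coefficients. Given a half-space $\{u\cdot x\le t\}$, choose rational $u_l$ and $t_l$ with
$$|u_l-u|\le l^{-2},\qquad t+l^{-1}\le t_l\le t+2l^{-1},$$
keeping $u_l=u$ for a coordinate split. The indicators of $\{u_l\cdot x\le t_l\}$ converge at every point to the indicator of the original half-space.

Make this replacement at every split of a tree. The new leaves $A_l$ eventually contain the same observations as the old leaves $A$, so admissibility and the sample averages are preserved. By dominated convergence, $\mu A_l\to\mu A$ and $P(Y1_{A_l})\to P(Y1_A)$. The contribution of $A_l$ to the error therefore converges to that of $A$ when $\mu A>0$. When $\mu A=0$ it converges to zero, being at most
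$$2^{p-1}\big(\mu A_l\max_{i\le n}|Y_i|^p+P|Y|^p1_{A_l}\big).$$
Thus $\Delta_n$ is a supremum of countably many random variables. Corollary 2.7 is a statement about sample paths, and requires no measurability of the rule that selects the tree.
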